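# CONVERGENCE OF AN ADAPTIVE STOCHASTIC QUASIGRADIENT PROCEDURE: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This note concerns the problem

$$\min F(x),\qquad x\in X\subset R^n, \tag{1}$$

where $X$ is convex and compact, and $F$, typically an expectation $Ef(x,\omega)$, is convex and possibly nonsmooth. The stochastic quasigradient (SQG) method [1], [2] for this problem is

$$x^{s+1}=\pi_X(x^s-\rho_s\xi^s). \tag{2}$$

Here $\pi_X$ denotes Euclidean projection and $\xi^s$ is a random, possibly biased, estimate of a subgradient.

Control of the stepsize $\rho_s$ by comparison of successive directions goes back to Kesten [3]. We study the rule of Mirzoakhmedov and Uryasev [4] in the form given by Uryasev [5]. Theorem 2 of [5] assumes bounded quasigradients and a sufficiently large damping parameter. It states that the limiting error of the weighted averages of the iterates is almost surely (a.s.) at most the limiting bias times the diameter of $X$.

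The difficulty is that $\rho_s$ depends on $\xi^s$, so that the noise, once multiplied by $\rho_s$, need not have mean zero. In [5] this is handled by a general theorem on Cesàro convergence with random stepsizes, quoted from [4]. Its conditions $\sum\rho_s=\infty$, $\rho_s\to0$ and $\rho_{s+1}/\rho_s\to1$ are then checked in turn, in outline and for zero bias.

We give a direct proof that needs no such theorem. If $a>1$ is the base in the stepsize rule, then *the quantity $a^{-F(x^s)}/\rho_s$ eventually increases by at least a fixed amount at each iteration*. It follows that $\rho_s$ has order $1/s$ and increments $O(1/s^2)$, and one summation by parts removes the noise. The probability used in the main proof amounts to adding the variances of uncorrelated variables. No martingale convergence theorem, stopping time or moment bound for $\rho_s$ is required. A few more lines give the same error bound for the iterates themselves.

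Several ingredients are borrowed. The estimate of the exponent of the rule by the subgradient inequality comes from [5]. The recursion for squared distances is classical [1], summation by parts is a customary tool of stochastic approximation, and weighted averaging goes back to [6], [7]. Convergence rates for adaptive rules are studied in [8]. As we recall, stepsize asymptotics of order $1/s$ occur for smooth problems in that line of work, so we claim no priority for the order itself. The full texts of [4] and [8] were not available to us, and our comparison is with the proof presented in [5]. Related bounds for subgradient methods with persistent deterministic errors can be found in [9]–[11].

One constant in [5] needs correction. Condition (18.17) there is printed with the diameter $C_1$, whereas the proof uses the quasigradient bound $C_2$, in the exponent $(C_2C_s-\delta)\rho_s$. We prove the theorem with $C_2$. We also show that the version with $C_1$ is true for vanishing bias and false in general.

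Section 2 specifies the method and Section 3 proves the theorem. Section 4 gives an alternative condition on the damping parameter, and Section 5 contains the counterexample to the misprinted condition.

## 2 Algorithm Description

Fix $x^0\in X$ and numbers $\rho_0>0$, $a>1$, $\delta>0$. The method consists of (2) and the rule

$$\rho_{s+1}=\rho_s a^{-u_s},\qquad u_s=\delta\rho_s-\langle\xi^{s+1},x^s-x^{s+1}\rangle,\qquad s=0,1,\dots \tag{3}$$

The inner product lengthens the step when the new quasigradient supports the last move, while the term $\delta\rho_s$ damps it.

As in Theorem 1 of [5], the history of the process is the $\sigma$-field $B_s$ generated by $x^0,\dots,x^s,\xi^0,\dots,\xi^{s-1}$. That $\xi^s$ is a stochastic quasigradient with bias $b^s$ means

$$E(\xi^s\mid B_s)=g^s+b^s,\qquad g^s\in\partial F(x^s).$$

We denote the noise by $\zeta^s=\xi^s-E(\xi^s\mid B_s)$, so that $\xi^s=g^s+b^s+\zeta^s$.

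## 3 Convergence Analysis

Let $x^*$ be a solution of (1), put $F^*=F(x^*)$, and define the Cesàro averages

$$\bar x^s=\sum_{\ell=0}^s\rho_\ell x^\ell\Big/\sum_{\ell=0}^s\rho_\ell .$$

**Theorem 1.** *Let $X\subset R^n$ be a nonempty convex compact set of diameter $C_1$, and let $F$ be finite and convex on a neighborhood of $X$. Suppose that, for some constants $C_2$ and $\bar b$, the process (2), (3) satisfies a.s.*

$$\sup_s\|\xi^s\|\le C_2,\qquad \limsup_{s\to\infty}\|b^s\|\le\bar b, \tag{4}$$

$$\delta>C_2\limsup_{s\to\infty}\ \inf_{h\in\partial F(x^s)}\|\xi^s-h\|. \tag{5}$$

*Then a.s.*

$$\limsup_{s\to\infty}F(\bar x^s)-F^*\le\bar bC_1, \tag{6}$$

$$\limsup_{s\to\infty}F(x^s)-F^*\le\bar bC_1. \tag{7}$$

Since $F$ is continuous on $X$, the case $\bar b=0$ gives the following.

**Corollary.** *If in addition $b^s\to0$ a.s., then a.s. $F(\bar x^s)\to F^*$, $F(x^s)\to F^*$, and every accumulation point of either sequence solves (1).*

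Bound (6) and the Corollary contain all the assertions of Theorem 2 of [5].

**Proof of Theorem 1.** Subtracting a constant, we may assume $F\le0$ on $X$. All estimates hold a.s., and the constants in $O(\cdot)$ may depend on the trajectory. Since projection is nonexpansive,

$$\|x^{s+1}-x^s\|\le C_2\rho_s. \tag{8}$$

**1. The stepsize.** Put $w_s=a^{-F(x^s)}/\rho_s$, so that $1\le w_s\rho_s\le a^{-F^*}$. Every $h\in\partial F(x^{s+1})$ satisfies $F(x^s)-F(x^{s+1})\ge\langle h,x^s-x^{s+1}\rangle$. Hence

$$\frac{w_{s+1}}{w_s}=a^{u_s+F(x^s)-F(x^{s+1})}\ge a^{\delta\rho_s-\langle\xi^{s+1}-h,\;x^s-x^{s+1}\rangle}. \tag{9}$$

Choose $h$ nearest to $\xi^{s+1}$. By (5) and (8), there is an $\varepsilon>0$, depending on the trajectory, such that the last exponent is at least $\varepsilon\rho_s$ for all large $s$. As $a^t\ge1+t\ln a$, for these $s$ we have

$$w_{s+1}\ge w_s+\varepsilon w_s\rho_s\ln a\ge w_s+\varepsilon\ln a .$$

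Therefore $\rho_s\le a^{-F^*}/w_s=O(1/s)$.

Now $|u_s|\le(\delta+C_2^2)\rho_s\to0$, so $a^{\pm u_s}=1+O(\rho_s)$. By (3), this gives $\rho_{s+1}-\rho_s=O(\rho_s^2)$ and $\rho_{s+1}^{-1}-\rho_s^{-1}=O(1)$. The latter implies $\rho_s^{-1}=O(s)$. Thus

$$\rho_s=O(s^{-1}),\qquad \rho_{s+1}-\rho_s=O(s^{-2}),\qquad \sum_s\rho_s=\infty. \tag{10}$$

**2. The noise.** Fix a nonempty, nonrandom, closed convex set $Y\subset X$, and put

$$y^s=\pi_Y(x^s),\qquad d_s=\|x^s-y^s\|,\qquad \eta_s=\langle\zeta^s,x^s-y^s\rangle,\qquad M_s=\sum_{\ell=0}^s\eta_\ell .$$

The variable $\eta_s$ is $B_{s+1}$-measurable, $E(\eta_s\mid B_s)=0$, and $|\eta_s|\le2C_1C_2$. So the $\eta_s$ are uncorrelated and $E|M_s|\le2C_1C_2\sqrt{s+1}$. The series $\sum_{s\ge1}|M_s|/s^2$ then has finite expectation, and is finite a.s. Using (10) and the trivial bound $M_s=O(s)$, we obtain

$$\sum_{\ell=0}^s\rho_\ell\eta_\ell=\rho_sM_s+\sum_{\ell=0}^{s-1}(\rho_\ell-\rho_{\ell+1})M_\ell=O(1). \tag{11}$$

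This computation is made on each trajectory separately, so the dependence of $\rho_s$ on $\xi^s$ plays no role.

**3. The averages.** Nonexpansiveness of $\pi_X$ and the subgradient inequality give

$$\begin{aligned}d_{s+1}^2&\le\|x^{s+1}-y^s\|^2\le\|x^s-\rho_s\xi^s-y^s\|^2\\&\le d_s^2-2\rho_s\big[F(x^s)-F(y^s)-\|b^s\|d_s+\eta_s\big]+C_2^2\rho_s^2 .\end{aligned}$$

Summing, and using (11) and $\sum\rho_s^2<\infty$, we get

$$\sup_s\ \sum_{\ell=0}^s\rho_\ell\big[F(x^\ell)-F(y^\ell)-\|b^\ell\|d_\ell\big]<\infty. \tag{12}$$

Take $Y=\{x^*\}$. By convexity and $d_\ell\le C_1$,

$$F(\bar x^s)-F^*\le\frac{C_1\sum_{\ell=0}^s\rho_\ell\|b^\ell\|+O(1)}{\sum_{\ell=0}^s\rho_\ell}.$$

The denominator tends to infinity, so (6) follows from (4).

**4. The iterates.** We may assume $C_1>0$. Fix $\gamma>\bar b$, put $\alpha=F^*+\gamma C_1$, and now take $Y=\{x\in X:F(x)\le\alpha\}$. Then

$$F(x^s)-F(y^s)\ge\gamma d_s. \tag{13}$$

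This is trivial if $x^s\in Y$. Otherwise let $t=(F(x^s)-\alpha)/(F(x^s)-F^*)\in(0,1)$. By convexity $x^s+t(x^*-x^s)\in Y$, so $d_s\le tC_1\le(F(x^s)-\alpha)/\gamma$. Since $F(y^s)\le\alpha$, this proves (13).

From (12), (13) and $\gamma>\bar b$ we obtain $\sum\rho_sd_s<\infty$. By (8), $|d_{s+1}-d_s|\le C_2\rho_s$, and therefore

$$\sum_s|d_{s+1}^2-d_s^2|\le\sum_s\big(2C_2\rho_sd_s+C_2^2\rho_s^2\big)<\infty .$$

So $d_s$ converges. Its limit is zero, because $\sum\rho_sd_s<\infty$ while $\sum\rho_s=\infty$. Uniform continuity of $F$ on $X$ yields $\limsup F(x^s)\le\alpha$. Letting $\gamma$ decrease to $\bar b$ along a sequence proves (7). ∎

Both devices in step 4 are familiar: (13) is the error bound under Slater's condition [12], and the passage from $\sum\rho_sd_s<\infty$ to $d_s\to0$ is used, for example, in [13].

## 4 Choice of the Damping Parameter

Condition (5) requires $\delta$ to dominate the whole error of the quasigradient. The same quantity $w_s$ shows that it is enough to dominate the bias. For this supplement we use Rajchman's strong law [14, Theorem 5.1.2]: if random variables $\theta_s$ are uncorrelated, with mean zero and uniformly bounded second moments, then $s^{-1}\sum_{\ell<s}\theta_\ell\to0$ a.s.

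**Theorem 2.** *Theorem 1 remains true with (5) replaced by $\delta>C_2\bar b$. In particular, under its other assumptions, if $b^s\to0$ a.s. then the conclusions of the Corollary hold for every $\delta>0$.*

**Proof.** Condition (5) served only to show that $w_s$ grows at least linearly. Fix $0<\varepsilon<\delta-C_2\bar b$ and take $h=g^{s+1}$ in (9). Then $\xi^{s+1}-h=b^{s+1}+\zeta^{s+1}$, and the computation of step 1 gives, for all large $s$,

$$w_{s+1}\ge w_s+(\varepsilon-\theta_s)\ln a,\qquad \theta_s=\langle\zeta^{s+1},\,w_s(x^s-x^{s+1})\rangle .$$

The vector $w_s(x^s-x^{s+1})$ is $B_{s+1}$-measurable, and by (8) its norm is at most $C_2a^{-F^*}$. Thus the $\theta_s$ are uniformly bounded martingale differences, and so are uncorrelated with mean zero. The strong law gives $\liminf w_s/s\ge\varepsilon\ln a$ a.s. The rest of the proof is unchanged. ∎

## 5 A Counterexample

The following deterministic problem shows that, when the bias persists, $C_2$ in (5) cannot be replaced by $C_1$.

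**Problem.** Minimize

$$F(x)=\max\{-x_1,\ -x_2,\ 3x_1-\tfrac32,\ 3x_2-\tfrac32\}$$

on the square $X=[0,\tfrac12]^2$, for which $C_1=1/\sqrt2$. Take $x^0=(0,0)$, $\rho_0=\tfrac12$, $\delta=\bar b=0.1$ and any $a>1$. Let $\xi^s=g^s+b^s$ be given by the table.

| $s \bmod 4$ | $x^s$ | $g^s\in\partial F(x^s)$ | $b^s$ |
|---|---|---|---|
| 0 | $(0,0)$ | $(-1,0)$ | $(0,\ 0.1)$ |
| 1 | $(\frac12,0)$ | $(0,-1)$ | $(-0.1,\ 0)$ |
| 2 | $(\frac12,\frac12)$ | $(3,0)$ | $(0,\ -0.1)$ |
| 3 | $(0,\frac12)$ | $(0,3)$ | $(0.1,\ 0)$ |

With $\rho_s=\frac12$, iteration (2) carries each listed point to the next. Also $\langle\xi^{s+1},x^s-x^{s+1}\rangle=0.05=\delta\rho_s$, so (3) gives $\rho_{s+1}=\frac12$. The table therefore describes the whole trajectory.

The quasigradients are bounded and $\inf_{h\in\partial F(x^s)}\|\xi^s-h\|\le0.1$. Since $C_1<1$, condition (5) with $C_1$ in place of $C_2$ is satisfied. However, $\bar x^s\to(\frac14,\frac14)$, where $F=-\frac14$, while $F^*\le F(\frac38,\frac38)=-\frac38$. Hence

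$$\lim_{s\to\infty}F(\bar x^s)-F^*\ge\frac18>\frac{0.1}{\sqrt2}=\bar bC_1 .$$
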